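\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\epsilon}

\title{Metric entropy and the sample complexity\\ of noiseless learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many exact labels are needed to learn a function from a given convex class? We show that, up to logarithmic factors, the answer is the metric entropy of the class. This holds for every uniformly bounded convex class under the $L^1$ loss, and for every class of Rademacher type $p$ under the $L^p$ loss. The inputs are i.i.d.\ from a density that depends on the class, and no reweighting is needed when the problem has a transitive symmetry. No non-adaptive linear measurements do better. We also obtain the following.
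\begin{itemize}
\item \textbf{The $I$-complexity.} When the entropy numbers decay polynomially faster than $1/n$, they also give the order of the $I$-complexity of Chen, Long and Wu, and minimum-norm interpolation is near-optimal. By duality, random features then match the best linear method on $\cF_{\infty,\pi}$, in every norm.
\item \textbf{Stronger losses.} For any $L^q$ loss and any input distribution, a localized entropy determines the exponent of the sample complexity among learners that tolerate small misspecification.
\end{itemize}
As an application, the Barron space of a dot-product feature with polynomial spectral decay has the same noiseless $L^1$ rate as the associated RKHS.
\end{abstract}

\section{Introduction}

We study the recovery of a function $f$ in a known class $F$ from the data
\begin{equation}\label{eq:model}
y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,
\end{equation}
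where the inputs are i.i.d.\ and the $\xi_i$ are independent standard Gaussians. Our main interest is the noiseless case $\sigma=0$, which describes labels produced by a simulation. The guiding examples are the unit balls of the spaces $\cF_{p,\pi}$ of random feature models (RFMs) and of the Barron space of two-layer networks.

For $\sigma\asymp1$ there is a general theory \cite{lecam,birge,yb}. If $H(\eps)$ is the metric entropy of $F$, then under mild conditions $L^2$ error $\eps$ costs about $H(\eps)/\eps^2$ samples. Neither half of this theory extends directly to $\sigma=0$. The lower bounds use Kullback--Leibler divergences, which become infinite, and a single real label can identify the target \cite{blw}. The usual upper bound for exact labels, $H(\eps)/\eps$ samples for $L^1$ error $\eps$ \cite{bi}, cannot give a rate faster than $1/n$, however smooth the class is.

Chen, Long and Wu \cite{clw} approach the noiseless problem through the $I$-complexity, the largest norm of a function in $F$ that vanishes at all inputs. They show that it is dual to a random feature approximation error, and they propose a systematic analysis of noiseless learning as future work. Two questions are left open. The $I$-complexity is the minimax error when the target is chosen \emph{after} the inputs; what is the minimax error in the statistical setting, where the target is chosen first? And how large is the $I$-complexity for a general class?

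\subsection{Our contributions}

In Section~\ref{sec:law} we answer the first question. Let $n^*(\eps)$ be the number of exact labels needed for expected $L^1$ error $\eps$, under the best sampling density. For every convex class bounded by $1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:law}
n^*\big(C\eps\log^2(1/\eps)\big)\le C\,(1+H(\eps))\log^2(1/\eps),
\qquad
H(16\eps)\le C\,n^*(\eps)\log\frac{n^*(\eps)}{\eps}.
\end{equation}
We call this the \emph{entropy law}: up to logarithms, one exact label is worth one bit. It needs no smoothness, dictionary, small-ball or Donsker condition, and the lower bound assumes no stability of the estimator. The law holds in $L^p$ for classes of type $p\le2$, such as the unit ball of $\cF_{p,\pi}$, and it can fail in $L^q$ for every $q>p$.

The remaining sections develop the law in three directions.
\begin{itemize}
\item In Section~\ref{sec:I} we answer the second question. Entropy numbers of order $n^{-\alpha}$ in $L^q$, with $\alpha>1$ and $q\ge p$, force the $I$-complexity to be $\tilde O(n^{-\alpha+1/p-1/q})$ (Theorem~\ref{thm:I}). The exponent is sharp, and the conclusion can fail for every $\alpha<1$.
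\item In Section~\ref{sec:strong} we treat all $1\le q\le\infty$ and all input distributions. For robust learners, the exponent of the sample complexity is given by a quantity that interpolates between entropy and $I$-complexity (Theorem~\ref{thm:robust}).
\item In Section~\ref{sec:app} we derive sharp spectrum-dependent noiseless rates for the $\cF_{p,\pi}$ and Barron spaces, and an optimality theorem for random features.
\end{itemize}

\subsection{Related work}

\paragraph*{The power of function values.}
Novak and Wo\'zniakowski \cite{nw} asked how much is lost when arbitrary linear measurements are replaced by function values; see \cite{kusurvey} for a recent survey. For Hilbert spaces and the $L^2$ loss, no polynomial order is lost in the randomized setting \cite{ww}. The same holds in the worst-case setting under a summability condition \cite{ku,dku}. The uniform norm on an RKHS is treated in \cite{nu}.

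For general classes, importance-sampled linear regression attains the Kolmogorov width in $L^q$ for $q\le2$, up to logarithmic oversampling \cite{mmwy}. This width can be much larger than the entropy number. For the convex hull of $n^2$ independent signs, the $n$-th width in $L^1$ is of constant order \cite{malykhin}, while the $n$-th entropy number is $\tilde O(n^{-1/2})$. Nonlinear methods close such gaps for classes that are compressible in a bounded orthonormal system \cite{juv}. In the uniform norm, sampling numbers of convex classes exceed entropy numbers by at most a factor $n+1$ \cite{ullrich}. We know of no earlier result that attains the entropy rate for all convex classes. For Besov balls, rates at all noise levels are found in \cite{dnpps}.

\paragraph*{Lower bounds.}
Carl's inequality \cite{carl} bounds entropy numbers by the errors of deterministic measurements. Theorem~\ref{thm:lower} is a counterpart for random measurements. Its proof hides the target behind other members of the class, as is done for $\ell_1$ balls and sparse recovery in \cite{knw,pw}.

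\paragraph*{Sources of the method.}
Adding functions with random signs to turn a bound in measure into a bound in norm is the idea of Stein \cite{stein}, Nikishin \cite{nikishin} and Maurey \cite{maurey}. Their theorems concern sublinear operators, and the error of a nonlinear estimator is not sublinear. Our main observation is that the argument applies to Bayes errors nonetheless. The proof of Theorem~\ref{thm:I} also uses Shtarkov's integral \cite{shtarkov} and Vapnik--Chervonenkis symmetrization.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:law} states and proves the entropy law. The results of Sections~\ref{sec:I}--\ref{sec:app} are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations.}
Let $(\cX,\rho)$ be a probability space and $\|\cdot\|_{q,\rho}$ the $L^q(\rho)$ norm. The entropy $H_q(\eps)$ is the logarithm of the least number of closed $L^q(\rho)$ balls of radius $\eps$ that cover $F$. We write $\tau_1,\tau_2,\dots$ for independent uniform signs, and $\omega=1/128$. The letter $C$ denotes absolute constants. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the parameters of a statement, but not on the sample size or the accuracy. A tilde hides logarithmic factors.

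\paragraph*{Function classes.}
\begin{assumption}\label{as}
$F$ is a symmetric convex set of measurable functions bounded by $1$. Its gauge $\|\cdot\|_F$ has type $p\in[1,2]$ with constant $T\ge1$, that is,
\[
\EE\Big\|\sum_l\tau_lf_l\Big\|_F\le T\Big(\sum_l\|f_l\|_F^p\Big)^{1/p}
\]
for all finite families in the span of $F$.
\end{assumption}

Every symmetric convex class has type $1$ with $T=1$, and type $p$ implies every smaller type. For $p=1$ symmetry costs nothing: if $F$ is convex and $f_*\in F$, then $(f-f_*)/2$ lies in the symmetric class $(F-F)/2$, whose entropy is at most twice that of $F$.

Given a feature $\phi:\cX\times\cV\to[-1,1]$ and a probability $\pi$ on $\cV$, the unit balls considered in \cite{clw} are
\[
\cF_{p,\pi}(1)=\Big\{\int a(v)\phi(\cdot,v)\,d\pi(v):\|a\|_{p,\pi}\le1\Big\},\qquad
\cB(1)=\Big\{\int\phi(\cdot,v)\,d\mu(v):\|\mu\|_{\rm TV}\le1\Big\}.
\]
For $p\le2$, the first inherits type $p$ from $L^p(\pi)$, with $T=1$. The second has type $1$.

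\paragraph*{Minimax risk.}
When the inputs in \eqref{eq:model} have law $\nu$, let
\[
R_n(\nu,\sigma)=\inf_{\hat f}\sup_{f\in F}\EE\|\hat f-f\|_{p,\rho}.
\]
Estimators may be randomized. In particular, they may add noise to the labels.

\paragraph*{Standard tools.}
We use the Kneser--Fan theorem \cite[Theorem 4.2]{sion}. If $J(u,\mu)$ is convex and lower semicontinuous in $u$ on a compact convex set, and concave in $\mu$ on a convex set, then $\min_u\sup_\mu J=\sup_\mu\min_uJ$.

We also use the minimum distance estimate of Yatracos \cite[Theorem 6.3]{dl}, combined with Hoeffding's maximal inequality. Given $e^H$ candidate distributions $P_j$ and $m$ samples from any $P$, it selects a candidate $\hat P$ with
\begin{equation}\label{eq:yat}
\EE\,{\rm TV}(\hat P,P)\le3\min_j{\rm TV}(P_j,P)+2\sqrt{(1+H)/m}.
\end{equation}

\section{The entropy law}\label{sec:law}

\begin{theorem}[Upper bound]\label{thm:upper}
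Under Assumption~\ref{as}, let $\eps\in(0,1/2]$, $\sigma\ge0$, and
\[
\ell=\lceil2\log_2(1/\eps)\rceil,\qquad N=\big\lceil C\ell\,(1+H_p(\eps))(1+\sigma^2/\eps^2)\big\rceil .
\]
\begin{enumerate}
\item There is a probability $\nu\ll\rho$ such that $R_n(\nu,\sigma)\le CT\ell^{2/p}\eps$ for all $n\ge2\ell N$.
\item For every $\gamma\in(0,1)$ there is a set $B$ with $\rho(B)\le\gamma$, independent of the target, with the following property. From $n\ge2N/\gamma$ inputs drawn from $\rho$ itself, some estimator achieves $\sup_{f\in F}\EE\|(\hat f-f)1_{B^c}\|_{p,\rho}\le CT\ell^{2/p}\eps$.
\item If a compact group acts measurably and transitively on $\cX$ and preserves $\rho$ and $F$, then $R_n(\rho,\sigma)\le CT\ell^{1/p}\eps$ for all $n\ge N$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $F$ be a convex set of diameter at most $D$ in a seminormed space. Let $A$ be a random linear map into $\RR^n$ whose law does not depend on $f$. Suppose that an estimator $\hat f$, computed from $(A,Af)$, satisfies $\sup_{f\in F}\EE\|\hat f-f\|\le\eps$, where $0<\eps\le D$. Then the entropy of $F$ in this seminorm obeys
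\[
H(16\eps)\le n\log(3000\,n^2D/\eps)+\log3 .
\]
\end{theorem}

Evaluation at random inputs is such a map $A$, so the two theorems give \eqref{eq:law}. For polynomial entropy they read as follows.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{as}, if $H_p(\eps)\asymp\eps^{-1/\alpha}$ as $\eps\to0$ for some $\alpha>0$, then
\[
(n\log n)^{-\alpha}\lesssim\inf_\nu R_n(\nu,0)\lesssim n^{-\alpha}(\log n)^{2\alpha+2/p}.
\]
\end{corollary}

With noise, Theorem~\ref{thm:upper} gives the rate $\tilde O\big(n^{-\alpha}+(\sigma^2/n)^{\alpha/(2\alpha+1)}\big)$, which joins the noiseless rate to the classical one. Each hypothesis of the theorem is needed.
\begin{itemize}
\item \textbf{Convexity.} Let $\rho$ be uniform on $K$ points. The class $\{\pm1_{\{i\}}\}$ has entropy at most $\log(2K)$. Yet $K/2$ inputs miss some fixed point with probability at least $1/2$, so the $L^q$ error is at least $K^{-1/q}/2$.
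\item \textbf{Type.} The unit ball of $\ell_p^K$ contains that class, so it obeys the same lower bound. For $q>p$, keeping the largest coordinates shows that its $L^q$ entropy at scale $K^{-1/q}/L$ is at most $L^{O(1)}\log K$. Hence the law fails in $L^q$.
\item \textbf{Reweighting.} If $\rho(B)=1/(2n)$, the class $\{c1_B:|c|\le1\}$ has logarithmic entropy, but its $L^1$ risk under sampling from $\rho$ is at least $1/(4n)$.
\end{itemize}

\subsection{Proof of the upper bound}

With about $H_p(\eps)$ samples it is easy to be accurate at most test points. The danger is a large error on a small set that depends on the target. If this happened under some prior, a suitable sum of many independent targets would still lie in $F$, and its errors would cover most of the domain. The first lemma makes this quantitative.

\begin{lemma}\label{lem:amp}
Let $\zeta_1,\dots,\zeta_M$ be i.i.d.\ copies of a random variable $\zeta$ with $|\zeta|\le2$, independent of the signs. Suppose that $Mu^p\ge2^p$ and $\PP(|\sum_{l\le M}\tau_ll^{-1/p}\zeta_l|>u)\le1/4$. Then $\EE|\zeta|^p\le2u^p$.
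\end{lemma}
\begin{proof}
L\'evy's inequality for independent symmetric summands gives $\PP(\max_ll^{-1/p}|\zeta_l|>u)\le1/2$. Put $b_l=\PP(|\zeta|^p>lu^p)$, which vanishes for $l\ge M$. Then $\prod_l(1-b_l)\ge1/2$, so $\sum_lb_l\le\log2$. Finally, $\EE|\zeta|^p\le u^p(1+\sum_{l\ge1}b_l)$.
\end{proof}

The second lemma makes an exceptional set independent of the prior. All priors below are finitely supported.

\begin{lemma}\label{lem:sel}
To each prior $\mu$ on a set, associate a bounded measurable function $r_\mu\ge0$ on $(\cX,\nu)$, with $r_\mu(x)$ concave in $\mu$. Suppose that $\nu(r_\mu>b)\le\eta$ for all $\mu$. Then there is $\theta:\cX\to[0,1]$ with $\int\theta\,d\nu\ge1-\eta$ and $\int\theta r_\mu\,d\nu\le b$ for all $\mu$. Moreover, $\nu(\theta<1/2)\le2\eta$.
\end{lemma}
\begin{proof}
The functions $\theta:\cX\to[0,1]$ with $\int\theta\,d\nu\ge1-\eta$ form a weakly compact convex subset of $L^2(\nu)$. For a given $\mu$, the choice $\theta=1\{r_\mu\le b\}$ works. Apply the Kneser--Fan theorem to $\int\theta r_\mu\,d\nu$. The last claim is Markov's inequality for $1-\theta$.
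\end{proof}

\begin{proposition}\label{prop:layer}
In the setting of Theorem~\ref{thm:upper}, let $\nu$ be a probability such that $F$ is covered by $e^{H}$ balls of $L^1(\nu)$ of radius $\delta\ge\eps$, where $H=H_p(\eps)$. Then there are $\theta:\cX\to[0,1]$ with $\int\theta\,d\nu\ge3/4$, and an estimator based on $N$ inputs from $\nu$, such that
\[
\sup_{f\in F}\EE\int\theta\,|\hat f-f|^p\,d\nu\le CT^p\ell\,\delta^p .
\]
If $\nu=\rho$ and the problem is transitive as in part 3, then $\theta$ can be taken constant.
\end{proposition}

\begin{proof}
Put $t=8\delta/\omega$, $s=\max(\sigma,t)$ and $m=\lceil4(1+H)s^2/\delta^2\rceil$. Then $\ell m\le N$. By adding noise, we may assume that the noise level is exactly $s$.

\textbf{Step 1: accuracy in measure.} Let $P_f$ be the law of one labeled example. The distance between two shifted Gaussians gives
\[
\frac1{3s}\int\min(|f-g|,s)\,d\nu\le{\rm TV}(P_f,P_g)\le\frac1{2s}\|f-g\|_{1,\nu}.
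\]
Apply \eqref{eq:yat} with $m$ samples to the centers of the cover. The resulting estimator $\tilde f$ satisfies $\EE\int\min(|\tilde f-f|,s)\,d\nu\le7.5\,\delta$. Since $t\le s$, an independent test point $x\sim\nu$ obeys
\begin{equation}\label{eq:pilot}
\PP\big(|\tilde f(x)-f(x)|>t\big)\le\omega\qquad\text{for every }f\in F.
\end{equation}

\textbf{Step 2: superposing independent targets.} Fix a prior $\mu$ on $F$, and set $M=2^\ell$ and $a=\omega/(T(2\ell)^{1/p})$. Draw one batch of inputs $X\sim\nu^m$. Independently for each $l\le M$, draw a target $f_l\sim\mu$, its noisy labels $Y_l$ on $X$, and a second function $f_l'$ from the posterior given $(X,Y_l)$. Define
\[
S=a\sum_l\tau_ll^{-1/p}f_l,\qquad S'=a\sum_l\tau_ll^{-1/p}f_l',\qquad \bar Y=a\sum_l\tau_ll^{-1/p}Y_l .
\]
Since $\sum_{l\le M}1/l\le2\ell$, the type inequality gives $\EE\|S\|_F\le\omega$, so $\PP(S\notin F)\le\omega$.

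Given the signs and the targets, $\bar Y$ equals $S(X)$ plus Gaussian noise of variance $s^2a^2\sum_ll^{-2/p}$. This is at most $s^2$ because $p\le2$. Add independent noise to $\bar Y$ to make the variance $s^2$. Then $(X,\bar Y)$ is a data set for the target $S$, which is independent of $X$. Run $\tilde f$ on it. By \eqref{eq:pilot},
\[
\PP(|\tilde f(x)-S(x)|>t)\le2\omega .
\]
The triples $(X,\bar Y,S)$ and $(X,\bar Y,S')$ have the same law, so the same bound holds for $S'$. Therefore
\begin{equation}\label{eq:super}
\PP\Big(\Big|\sum_l\tau_ll^{-1/p}\big(f_l(x)-f'_l(x)\big)\Big|>u\Big)\le4\omega,\qquad u=2t/a .
\end{equation}

\textbf{Step 3: the pointwise Bayes risk.} Call $(X,x)$ \emph{good} if the probability in \eqref{eq:super}, conditioned on $(X,x)$, is at most $1/4$. By Markov's inequality, a pair is bad with probability at most $16\omega$. Given $(X,x)$, the differences $f_l(x)-f_l'(x)$ are i.i.d. Also $Mu^p\ge2^p$, because $M\ge\eps^{-2}$ and $u\ge2\eps$. For a good pair, Lemma~\ref{lem:amp} gives
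\[
\EE\big[|f_1(x)-f_1'(x)|^p\,\big|\,X,x\big]\le2u^p .
\]
By Jensen's inequality, the same bound holds with the posterior mean in place of $f_1'(x)$.

Let $r_\mu(x)$ be the Bayes risk of estimating $f(x)$ from $\ell m$ samples under the loss $|\cdot|^p$. Outside a set of $\nu$-measure $32\omega=1/4$, a point $x$ forms a good pair with a random batch with probability at least $1/2$. For such an $x$, use the posterior mean from the first good batch among the $\ell$ batches, and use zero if there is none. The choice of batch depends only on the inputs. Hence
\[
\nu(r_\mu>b)\le1/4,\qquad b=2u^p+2^{-\ell}\le CT^p\ell\,\delta^p .
\]

\textbf{Step 4: one weight for all priors.} The risk $r_\mu(x)$ is an infimum of linear functions of $\mu$, so it is concave. Lemma~\ref{lem:sel} gives $\theta$ with $\int\theta\,d\nu\ge3/4$ and $\int\theta r_\mu\,d\nu\le b$ for all $\mu$. In the transitive case, the family $\{r_\mu\}$ is invariant under the group, so every translate of $\theta$ has the same properties. Their Haar average is constant.

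\textbf{Step 5: one estimator for all targets.} Since $s>0$, all data laws have densities with respect to the data law $Q$ of the zero function. Estimators with values in $[-1,1]$ form a weakly compact convex subset of $L^2(Q\otimes\nu)$. On this set the risk $\EE\int\theta|\hat f-f|^pd\nu$ is convex and norm continuous, hence weakly lower semicontinuous. Its minimum under a prior $\mu$ is $\int\theta r_\mu\,d\nu$, attained by the pointwise Bayes rule, which is jointly measurable because $\mu$ has finite support. The Kneser--Fan theorem now gives one estimator whose risk is at most $b$ for every $f\in F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part 3 is Proposition~\ref{prop:layer} with $\nu=\rho$ and $\delta=\eps$.

For part 1, let $E_0=\cX$. Given $E_j$ of positive measure, apply the proposition to $\nu_j=\rho(\cdot\mid E_j)$. By H\"older's inequality we may take $\delta=\eps\rho(E_j)^{-1/p}$. This gives $\theta_j$ and $\hat f_j$. Set $E_{j+1}=E_j\cap\{\theta_j<1/2\}$. Then
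\[
\rho(E_{j+1})\le\tfrac12\rho(E_j),\qquad \sup_{f\in F}\EE\int_{E_j\setminus E_{j+1}}|\hat f_j-f|^p\,d\rho\le CT^p\ell\,\eps^p .
\]
Stop after $\ell$ layers, or earlier at a null set. The remaining set has measure at most $\eps^2$. Predict $\hat f_j$ on $E_j\setminus E_{j+1}$ and zero on the remainder. Then $\EE\|\hat f-f\|_{p,\rho}^p\le CT^p\ell^2\eps^p$.

Let $\nu$ be the uniform mixture of the $\nu_j$. Assign each input drawn from $\nu$ to a component, at random, using the conditional law of the component given the input. This yields i.i.d.\ samples from each $\nu_j$. If $n\ge2\ell N$, each component receives at least $N$ inputs, except with probability $\ell e^{-N/4}\le\eps^2$. In that event output zero.

For part 2, let $B$ be the first $E_j$ of measure at most $\gamma$, or the empty set if there is none. Every earlier $E_j$ receives at least $2N$ inputs in expectation under $\rho$, and the same argument applies.
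\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After a translation, assume that $0\in F$. Let $P\subset F$ be a finite set whose points are more than $16\eps$ apart. Put $M=10n$, $\eta=\eps/D$ and $\gamma=\eta/(10M^2)$. Draw $f_0,\dots,f_M$ uniformly from $P$ and $u_1,\dots,u_M$ uniformly from $[0,1]$, all independently. The target
\[
f=\frac12f_0+\frac\eta{2M}\sum_{l=1}^Mu_lf_l
\]
lies in $F$ and satisfies $\|2f-f_0\|\le\eps$. With probability at least $2/3$ we have $\|\hat f-f\|\le3\eps$. The point $\hat g\in P$ nearest to $2\hat f$ is then $f_0$. We now bound $\PP(\hat g=f_0)$ from above, for fixed $A$ and fixed internal randomness of the estimator.

Consider the zonotope $Z=\{\sum_{l=1}^Mt_lAf_l:|t_l|\le1\}$. Among $Af_0,\dots,Af_M$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$. So at most $n$ of the vectors lie outside the zonotope generated by the rest. By exchangeability,
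\[
\PP(Af_0\notin Z)\le n/(M+1)\le1/10 .
\]

Condition on $f_1,\dots,f_M$, and cover $Z$ by at most $(3/\gamma)^n$ sets $c+\gamma Z$. If $g\in P$ and $Ag\in Z$, write $Ag=c(g)+\sum_lt_lAf_l$ with $|t_l|\le\gamma$. Given $f_0=g$, the observation is
\[
Af=\frac12c(g)+\frac\eta{2M}\sum_l\Big(u_l+\frac{Mt_l}\eta\Big)Af_l .
\]
Removing the shifts $Mt_l/\eta$ changes its law by at most $M^2\gamma/\eta=1/10$ in total variation. The resulting law $Q_{c(g)}$ depends only on $c(g)$. For each center $c$, the probabilities $Q_c(\hat g=g)$ sum to at most one over $g$. Therefore
\[
\frac23\le\PP(\hat g=f_0)\le\frac1{10}+\frac1{10}+\frac{(3/\gamma)^n}{|P|}.
\]
Thus $|P|\le3(3000n^2D/\eps)^n$. A maximal such set $P$ is a $16\eps$-cover of $F$.
\end{proof}

\section{The $I$-complexity and minimum-norm interpolation}\label{sec:I}

For inputs $X=(x_1,\dots,x_n)$, let $F_X=\{h\in F:h(x_i)=0\text{ for all }i\}$. The noiseless $I$-complexity of \cite{clw} is
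\[
\II_q(X)=\sup_{h\in F_X}\|h\|_{q,\rho}.
\]
Any interpolant in $F$, in particular the one of minimum norm, has error at most $2\II_q(X)$ for all targets simultaneously.

\begin{theorem}\label{thm:I}
Let $\cX$ be a compact metric space, and let $F$ be a compact subset of $C(\cX)$ satisfying Assumption~\ref{as}. Let $p\le q<\infty$, and suppose that $H_q(\eps)\le(A/\eps)^{1/\alpha}$ for all $\eps>0$, with $\alpha>1$. Then for every $n\ge2$ there is $\nu\ll\rho$ such that
\[
\EE_{X\sim\nu^n}\,\II_q(X)\lesssim n^{-\alpha+1/p-1/q}(\log n)^{2\alpha+3/q}.
\]
The constant depends only on $A,\alpha,p,q,T$. If the entropy bound holds in $L^q$ of every probability measure on $\cX$, then any $\alpha>0$ is allowed.
\end{theorem}

The proof is in Appendix~\ref{app:I}. For $q=p$ the bound matches Corollary~\ref{cor:rate}, so minimum-norm interpolation is minimax optimal up to logarithms.

\paragraph*{Sharpness of the exponent.}
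Take the unit ball of the Sobolev space $W_p^\alpha$ on the circle, with $\alpha\ge2$ an integer. It has $H_q(\eps)\asymp\eps^{-1/\alpha}$ \cite{bs}. A bump in the largest gap between inputs gives $\II_q(X)\gtrsim n^{-\alpha+1/p-1/q}$ for every $X$.

\paragraph*{Function values versus linear measurements.}
Carl's inequality \cite{carl} states that Gelfand numbers of order $O(n^{-\alpha})$ imply entropy $O(\eps^{-1/\alpha})$. Suppose then that $n$ linear measurements allow worst-case $L^q$ error $O(n^{-\alpha})$ on a compact symmetric convex subset of $C(\cX)$, with $\alpha>1$. By Theorem~\ref{thm:I}, function values lose no polynomial order when $q=1$, and lose at most $1-1/q$ in the exponent in general. For $1\le q\le2$ this loss is attained by $W_1^\alpha$ \cite{nw}. For such classes, this answers the question of \cite{nw} throughout the range $1\le q\le2$.

\paragraph*{The threshold $\alpha=1$.}
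For $\alpha<1$, let $F$ consist of the functions on the circle with $|f|\le1$ and
\[
\|f(\cdot+t)-f\|_1\le t^\alpha,\qquad\|f(\cdot+t)-f\|_\infty\le1/\log(e/t)\qquad(0<t\le1).
\]
This class lies in a ball of the Besov space $B^\alpha_{1,\infty}$, so $H_1(\eps)\lesssim\eps^{-1/\alpha}$. Part 3 of Theorem~\ref{thm:upper} gives $R_n(\rho,0)=\tilde O(n^{-\alpha})$. On the other hand, let $w=(4n)^{-1/(1-\alpha)}$. For any $X$, the function
\[
h(x)=\frac{\min\{1,{\rm dist}(x,X)/w\}}{\log(e/w)}
\]
has $L^1$ modulus at most $2n\min(t,w)\le t^\alpha$, and it belongs to $F_X$. Hence $\II_1(X)\gtrsim1/\log n$. Below the threshold, the $I$-complexity can be far larger than the statistical risk.

\section{Stronger losses and arbitrary input distributions}\label{sec:strong}

When $q>p$, or when the inputs cannot be reweighted, the examples of Section~\ref{sec:law} show that functions concentrated on small sets matter. An arbitrarily small perturbation of the class can make such functions visible, by storing their measurements elsewhere in the domain. We therefore consider learners that tolerate small perturbations.

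Fix $1\le q\le\infty$. Let $n(\eps,\kappa)$ be the least $n\ge1$ for which some estimator has the following property. For every $g$ within $L^q(\rho)$ distance $\eps$ of a member of $F$, the exact values of $g$ at $n$ i.i.d.\ inputs from $\rho$ give $\|\hat f-g\|_{q,\rho}\le\kappa\eps$ with probability at least $9/10$.

Define the trimmed norm and the corresponding local class by
\[
|h|_\gamma=\inf_{\rho(B)\le\gamma}\|h1_{B^c}\|_{q,\rho},\qquad F_{\gamma,\eps}=\{h\in F:|h|_\gamma<\eps\}.
\]
Let $\mathcal N(G,\delta)$ be the largest size of a subset of $G$ whose points are more than $\delta$ apart in $L^q(\rho)$. Set
\[
\Gamma(\eps,\kappa)=\sup_{0<\gamma\le1}\frac1\gamma\log\mathcal N(F_{\gamma,\eps},\kappa\eps).
\]
The term $\gamma=1$ is the global entropy. In general, a term vanishes exactly when $\sup_{h\in F_{\gamma,\eps}}\|h\|_{q,\rho}\le\kappa\eps/2$. This supremum is an $I$-complexity in which the training error is measured by $|\cdot|_\gamma$.

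\begin{theorem}\label{thm:robust}
Let $F$ be symmetric, convex and bounded by $1$, and let $\rho$ be arbitrary. Let $\eps\in(0,1/2]$ and $\kappa\ge1$.
\begin{enumerate}
\item With $n=n(\eps,\kappa)$, we have $\Gamma(\eps/2,8\kappa)\le Cn\log(n/\eps)$.
\item For every integer $J\ge1$, we have $n\big(\eps,(250J\kappa)^{J+1}\big)\le CJ^2\big(1+\Gamma(\eps,\kappa)\big)^{1+1/J}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Let $J$ grow slowly as $\eps\to0$. It follows that $\eps^{-a+o(1)}$ samples suffice for some $\kappa=\eps^{-o(1)}$ if and only if $\Gamma(\eps,\kappa)\le\eps^{-a+o(1)}$ for some such $\kappa$.

\section{Applications to the $\cF_{p,\pi}$ and Barron spaces}\label{sec:app}

\subsection{Noiseless rates from the spectrum}

Let $(\lambda_j^\pi,e_j^\pi)$ be the eigenpairs in $L^2(\rho)$ of the kernel $k_\pi(x,x')=\int\phi(x,v)\phi(x',v)\,d\pi(v)$, with the eigenvalues in decreasing order. Put $\Lambda(m)=\sup_\pi\sum_{j>m}\lambda_j^\pi$.

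\begin{corollary}\label{cor:barron}
Suppose that the set of features $\{\phi(\cdot,v)\}$ has $L^2(\rho)$ entropy $O(\log(1/\eps))$, and that $\Lambda(m)\lesssim m^{-\beta}$.
\begin{enumerate}
\item We have $\inf_\nu R_n(\nu,0)=\tilde O(n^{-(1+\beta)/2})$ for $\cB(1)$ in $L^1$, and for $\cF_{p,\pi}(1)$ in $L^p$, for every $\pi$ and $1\le p\le2$.
\item Suppose also that some $\pi$ has $\lambda_j^\pi\gtrsim j^{-1-\beta}$ and $\sup_x\sum_{j\le m}e_j^\pi(x)^2\lesssim m$. Then this rate is sharp up to logarithms for $\cB(1)$ and for these $\cF_{p,\pi}(1)$.
\end{enumerate}
\end{corollary}

For example, let $\phi(x,v)=\varsigma(x^\top v)$ on the sphere $\mathbb S^{d-1}$, with $\varsigma$ Lipschitz. Let $\rho$ and $\pi$ be uniform, and suppose that $\lambda_j^\pi\asymp j^{-1-\beta}$. The tail sum is concave in $\pi$ and rotation invariant, so the uniform measure maximizes it. The sum of $(e_j^\pi)^2$ over a full eigenspace is constant, and the eigenspace containing index $m$ ends at an index $O(m)$. Thus all the hypotheses hold, and by part 3 of Theorem~\ref{thm:upper} uniform inputs suffice.

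In this example the RKHS $\cF_{2,\pi}$, the larger spaces $\cF_{p,\pi}$ and the Barron space all have noiseless $L^1$ rate $\tilde\Theta(n^{-(1+\beta)/2})$. The noiseless bound for $\cF_{p,\pi}$ in \cite{clw}, stated in $L^2$, yields only $\tilde O(n^{-1/2})$.

\subsection{Optimality of random features}

\begin{corollary}\label{cor:rf}
Let $\cV$ be a compact metric space, and let $v\mapsto\phi(\cdot,v)$ be continuous into a Banach space $E$. Suppose that $E^*$ has type $p\in[1,2]$, and let $1/p+1/p'=1$. If the Kolmogorov widths of $\cF_{p',\pi}(1)$ in $E$ are $O(m^{-\alpha})$ with $\alpha>1$, then for every $m$ there is $\nu\ll\pi$ such that
\[
\EE_{v_1,\dots,v_m\sim\nu}\ \sup_{f\in\cF_{p',\pi}(1)}\ \inf_{c\in\RR^m}\Big\|f-\sum_{j=1}^mc_j\phi(\cdot,v_j)\Big\|_E=\tilde O(m^{-\alpha}).
\]
\end{corollary}

For $\cF_{\infty,\pi}$ there is no condition on $E$, so uniform and Sobolev norms are included. For $E=L^r(\rho)$ with $1<r<\infty$, the condition is $p'\ge\max(r,2)$. The case $p'=r=2$ corresponds to the leverage score sampling of Bach \cite{bach}. Both corollaries are proved in Appendix~\ref{app:app}.

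\section{Conclusion}

For convex classes, metric entropy governs noiseless learning as it governs noisy learning, and the type of the class gives a range of losses for which this is guaranteed. Three limitations remain. We have not determined the optimal logarithmic factors. The sampling densities, and the estimator of Theorem~\ref{thm:upper}, come from minimax arguments, and we give no efficient construction. Finally, for losses stronger than the type, our class-by-class characterization covers only robust learners, and only at the level of exponents.

\appendix

\section{Proofs in Section~\ref{sec:I}}\label{app:I}

Fix a probability $\nu$ on $\cX$. For $X\in\cX^m$, $s>0$ and a class $G$, define
\[
w_G(y)=\sup_{h\in G}\,(2s)^{-m}e^{-\|y-h(X)\|_1/s},\qquad W_s(G;X)=\int_{\RR^m}w_G(y)\,dy .
\]
This is the Shtarkov integral for Laplace noise of scale $s$, and it is at least $1$. Put
\[
\Phi_m(s)=\frac1m\,\EE_{X\sim\nu^m}\log W_s(F;X).
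\]

\begin{lemma}\label{lem:sht}
Suppose that the $L^1(\nu)$ entropy of $F$ satisfies $H(\eps)\le(A/\eps)^{1/\alpha}$ with $\alpha>1$. For every $\eta>0$ there is $K=K(\alpha,\eta)\ge1$ such that $\Phi_m(s)\le\eta$ whenever $s\ge KAm^{-\alpha}$. The same holds for all $\alpha>0$ if the entropy bound is valid for every probability measure.
\end{lemma}

\begin{proof}
In the second case, a cover for the empirical measure gives $W_s(F;X)\le\exp((A/\eps)^{1/\alpha}+m\eps/s)$. Take $\eps=\eta s/2$.

In the first case, replace $F$ by its conditional expectations on a fine finite partition. This does not increase the entropy. By equicontinuity it moves all functions by an arbitrarily small amount $\delta$ in $L^\infty(\nu)$, which changes $\Phi_m(s)$ by at most $\delta/s$. So we may assume that $\cX$ is finite. We claim that for every $\eps>0$,
\begin{equation}\label{eq:double}
\Phi_m(s)\le\Phi_{2m}(s/2)+H(\eps)/m+\eps/s .
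\end{equation}

Let $G_0=\{h\in F:\|h\|_{1,\nu}\le\eps\}$. If $G$ is the part of $F$ in one ball of an $\eps$-cover, then $(G-G)/2\subset G_0$. Hence $w_{G_0}((y-y')/2)\ge\sqrt{w_G(y)w_G(y')}$. The Pr\'ekopa--Leindler inequality gives $W_s(G;X)\le W_s(G_0;X)$. Summing over the cover,
\begin{equation}\label{eq:local}
W_s(F;X)\le e^{H(\eps)}W_s(G_0;X).
\end{equation}

Now take independent batches $X$ and $X'$. Let $h\in G_0$ minimize $\|y-h(X)\|_1$, and let $h'\in G_0$ minimize $\|y'-h'(X')\|_1$. Use $(h+h')/2\in F$ to fit the vector $(y/2,y'/2)$ on the joint batch. After a change of variables,
\[
W_{s/2}(F;X,X')\ge\iint w_{G_0}(y)\,w'_{G_0}(y')\,e^{-(\|h(X')\|_1+\|h'(X)\|_1)/s}\,dy\,dy',
\]
where $w'$ refers to $X'$. Normalize $w_{G_0}$ and $w'_{G_0}$ to probability densities, and apply Jensen's inequality. Under the resulting law $h$ is independent of $X'$, so $\EE\|h(X')\|_1\le m\eps$, and likewise for $h'$. Therefore
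\[
2m\,\Phi_{2m}(s/2)\ge2\,\EE\log W_s(G_0;X)-2m\eps/s .
\]
Together with \eqref{eq:local}, this proves \eqref{eq:double}.

A uniform cover of radius $s/m$ gives $W_s(F;X)\le e(1+2m/s)^{|\cX|}$. Thus $\Phi_{2^jm}(2^{-j}s)\to0$ as $j\to\infty$. Iterate \eqref{eq:double}, using $\eps_j=A(bm)^{-\alpha}2^{-j(1+\alpha)/2}$ at step $j$, for a constant $b>0$. This yields
\[
\Phi_m(s)\le b\sum_{j\ge0}2^{-j(\alpha-1)/(2\alpha)}+\frac{A(bm)^{-\alpha}}s\sum_{j\ge0}2^{-j(\alpha-1)/2}.
\]
Both series converge. Choose $b$ small and then $K$ large.
\end{proof}

\begin{lemma}\label{lem:null}
There are absolute constants $\eta_0>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$ and that $\Phi_{2m}(s),\Phi_{m+1}(s)\le\eta_0$. Let $X\sim\nu^m$ and $x\sim\nu$ be independent.
\begin{enumerate}
\item With probability at least $1-\omega$, every $h\in F_X$ has $\nu(|h|>t)\le\omega$, where $t=2s\log(16/\omega)$.
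\item With probability at least $1-\omega$, every $h\in F_X$ has $|h(x)|\le L$, where $L=2T(m+1)^{1/p}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Draw a second batch $X'$. Let $\mathcal E$ be the event that some $h\in F_X$ has $|h|>t$ at $\omega m/2$ or more points of $X'$. For large $m$, the failure probability in part 1 is at most $2\PP(\mathcal E)$.

Condition on the pairs $\{x_i,x_i'\}$, and let a uniform $z\in\{0,1\}^m$ decide which member of each pair belongs to $X$. Call a coordinate of $y\in\RR^{2m}$ large if its modulus exceeds $t/2$. Let $B_z$ be the set of $y$ with at least $\omega m/4$ more large coordinates in $X'$ than in $X$. For fixed $y$, Hoeffding's inequality gives $\PP_z(y\in B_z)\le e^{-\omega^2m/32}$.

Suppose that $\mathcal E$ holds for $z$, with witness $h$. Add Laplace noise of scale $s$ to the values of $h$. The expected number of large noise coordinates is $2me^{-t/(2s)}=\omega m/8$. So with probability at least $1/2$ there are at most $\omega m/4$ of them, and then the noisy vector lies in $B_z$. Thus $\int_{B_z}w_F\ge1/2$. Averaging over $z$,
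\[
\PP_z(\mathcal E)\le2W_s(F;X,X')\,e^{-\omega^2m/32}.
\]
By Markov's inequality, $\log W_s\le\omega^2m/64$ except with probability $128\eta_0/\omega^2$. Hence $\PP(\mathcal E)\le128\eta_0/\omega^2+2e^{-\omega^2m/64}$, which is at most $\omega/2$ for suitable $\eta_0$ and $m_0$.

\textbf{Part 2.} Draw $m+1$ points. Let $I$ be the set of indices $i$ for which some $h_i\in F$ vanishes at the other $m$ points and has $h_i(x_i)>L$. The failure probability equals $\EE|I|/(m+1)$.

By the type inequality, $g_\tau=(s/L)\sum_{i\in I}\tau_ih_i$ lies in $F$ for at least half of the sign patterns. Also $\tau_ig_\tau(x_i)>s$ for $i\in I$. The Laplace density centered at $g_\tau$ therefore gives mass at least $(1-1/(2e))^{|I|}\ge0.8^{|I|}$ to the set $\{y:\tau_iy_i>0\text{ for }i\in I\}$. These sets are disjoint, so $W_s\ge\frac12(1.6)^{|I|}$. Taking logarithms and expectations,
\[
\frac{\EE|I|}{m+1}\le\frac1{\log1.6}\Big(\eta_0+\frac{\log2}{m+1}\Big)\le\omega .\qedhere
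\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
We may assume that $A\ge1$ and that $n$ is large. Put $\ell=\lceil2\alpha q\log_2n\rceil$ and $m=\lfloor n/(2\ell^2)\rfloor$. We again construct layers $E_0=\cX\supset E_1\supset\cdots$. Given $E_j$, let $\nu_j=\rho(\cdot\mid E_j)$. Lemma~\ref{lem:sht} applies to $\nu_j$ with $A\rho(E_j)^{-1/q}$ in place of $A$. So Lemma~\ref{lem:null} applies with
\[
s=KA\rho(E_j)^{-1/q}m^{-\alpha}.
\]

\textbf{Step 1: one batch.} Fix a batch $X$ for which the conclusion of Lemma~\ref{lem:null}(1) holds. Let $\mu$ be a prior on $F_X$, and draw $h_1,\dots,h_M$ from it independently. Take $M=2^\ell$ and $a=\omega/(T(2\ell)^{1/p})$ as before. The function $S=a\sum_l\tau_ll^{-1/p}h_l$ vanishes on $X$, so it lies in $F_X$ with probability at least $1-\omega$. Hence $\PP(|S(x)|>t)\le2\omega$ for $x\sim\nu_j$.

Put $u=t/a$. Then $u\ge2m^{-\alpha}$, so $Mu^p\ge2^p$. Markov's inequality and Lemma~\ref{lem:amp} give $\EE_\mu|h(x)|^p\le2u^p$ outside a set of $\nu_j$-measure $8\omega$. By Lemma~\ref{lem:sel}, there is a set $G_X$ with
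\[
\nu_j(G_X)\ge1-16\omega,\qquad\sup_{h\in F_X}\int_{G_X}|h|^pd\nu_j\le4u^p\lesssim\ell s^p .
\]

By compactness of $F$, if $X'$ is near $X$ then every member of $F_{X'}$ is uniformly close to a member of $F_X$. So the same set works on a neighborhood of $X$, with $5$ in place of $4$. Using countably many such neighborhoods, we may take $G_X$ piecewise constant in $X$, and empty outside their union.

Now intersect $G_X$ with $\{x:\sup_{h\in F_X}|h(x)|\le L\}$. By Lemma~\ref{lem:null}, $\PP(x\notin G_X)\le18\omega$ over $X$ and $x$. For every $X$,
\[
\sup_{h\in F_X}\int_{G_X}|h|^qd\nu_j\lesssim L^{q-p}\ell s^p\lesssim\ell\,m^{q/p-1}s^q .
\]

\textbf{Step 2: one layer.} Let $E_{j+1}=\{x\in E_j:\PP_X(x\in G_X)<1/2\}$. Then $\nu_j(E_{j+1})\le36\omega<1/2$. With $\ell$ independent batches, each point of $E_j\setminus E_{j+1}$ lies in one of their sets $G_X$, except with probability $2^{-\ell}$. Taking the supremum over $h\in F$ that vanish on all these batches,
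\[
\EE\sup_h\int_{E_j\setminus E_{j+1}}|h|^qd\rho\lesssim\rho(E_j)\big(\ell^2m^{q/p-1}s^q+2^{-\ell}\big)\lesssim\ell^2m^{q/p-1-\alpha q}.
\]

\textbf{Step 3: all layers.} After at most $\ell$ layers the remaining set has measure at most $2^{-\ell}$. Let $\nu$ be the uniform mixture of the $\nu_j$. A sample of size $n$ from $\nu$ contains $\ell m$ draws from each component, except with probability $\ell e^{-\ell m/4}$. Summing over the layers gives $\EE\,\II_q(X)^q\lesssim\ell^3m^{q/p-1-\alpha q}$, which implies the theorem.
\end{proof}

\section{Proofs in Section~\ref{sec:strong}}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
\textbf{Lower bound.} Fix $\gamma$ and a finite set $P\subset F_{\gamma,\eps/2}$ whose points are more than $4\kappa\eps$ apart. For $h\in P$, choose $B$ with $\rho(B)\le\gamma$ and $\|h1_{B^c}\|_{q,\rho}<\eps/2$. Round $h1_B$ toward zero to a multiple of $\eps/2$, and call the result $g_h$. Then $\|g_h-h\|_{q,\rho}\le\eps$.

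On the target $g_h$, with probability at least $0.8$, there are at most $10n\gamma$ nonzero labels and the estimate is within $2\kappa\eps$ of $h$. Fix inputs and internal randomness for which this happens for at least $0.8|P|$ members of $P$. These members produce distinct label vectors, so
\[
0.8\,|P|\le(1+4n/\eps)^{\lfloor10n\gamma\rfloor}.
\]
If $10n\gamma<1$, this forces $|P|\le1$. Otherwise it gives $\log|P|\le Cn\gamma\log(n/\eps)$.

\textbf{Upper bound.} Write $\|v\|_{\rm emp}$ for the empirical $L^q$ norm on $m$ fresh inputs. We first show that for each fixed bounded function $v$,
\begin{equation}\label{eq:trim}
\PP\big(|v|_\gamma>2\|v\|_{\rm emp}\big)\le e^{-m\gamma/8}.
\end{equation}
Choose $t\ge0$ with $\rho(|v|>t)\le\gamma\le\rho(|v|\ge t)$. For $q<\infty$, the variable $\min(|v|,t)^q$ lies in $[0,t^q]$ and has mean at least $\max(\gamma t^q,|v|_\gamma^q)$. So \eqref{eq:trim} follows from Chernoff's bound. For $q=\infty$, it suffices that one input has $|v|\ge t$.

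Let $f\in F$ be within $\eps$ of $g$. Put $\Gamma=1+\Gamma(\eps,\kappa)$, $\gamma_j=(2\Gamma)^{-j/J}$ and $\eps_j=(250J\kappa)^j\eps$. We construct estimates $f_j\in F$ with
\[
(f-f_j)/2\in F_{\gamma_j,\eps_j},
\]
starting from $f_0=0$. By convexity, $F_{\gamma_j,\eps_j}\subset(\eps_j/\eps)F_{\gamma_j,\eps}$. So $\mathcal N(F_{\gamma_j,\eps_j},\kappa\eps_j)\le e^{\gamma_j\Gamma}$, and this class has a $\kappa\eps_j$-net $U_j$ of at most that size.

Given $f_j$, some $u\in U_j$ satisfies $\|f-f_j-2u\|_{q,\rho}\le2\kappa\eps_j$. Draw
\[
m=\big\lceil16\big(\gamma_j\Gamma+\log(20J)\big)/\gamma_{j+1}\big\rceil\le CJ\,\Gamma^{1+1/J}
\]
fresh inputs, and let $\hat u\in U_j$ minimize $\|g-f_j-2\hat u\|_{\rm emp}$. By Markov's inequality, except with probability $1/(20J)$, we have $\|g-f_j-2u\|_{\rm emp}\le60J\kappa\eps_j$. In that case $\|u-\hat u\|_{\rm emp}\le60J\kappa\eps_j$. Apply \eqref{eq:trim} with $\gamma=\gamma_{j+1}/2$ and take a union bound over $U_j$. Except with a further probability $1/(20J)$,
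\[
|f-f_j-2\hat u|_{\gamma_{j+1}/2}\le242J\kappa\eps_j .
\]
Let $f_{j+1}$ be any member of $F$ that satisfies this inequality in place of $f$. Since $|v+v'|_{\gamma+\gamma'}\le|v|_\gamma+|v'|_{\gamma'}$, we get $(f-f_{j+1})/2\in F_{\gamma_{j+1},\eps_{j+1}}$.

All $J$ steps succeed with probability at least $9/10$. At the end, $\mathcal N(F_{\gamma_J,\eps_J},\kappa\eps_J)\le e^{1/2}<2$. This class contains zero, so $\|f-f_J\|_{q,\rho}\le2\kappa\eps_J$. Hence $\|g-f_J\|_{q,\rho}\le(250J\kappa)^{J+1}\eps$.
\end{proof}

\section{Proofs in Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Corollary~\ref{cor:barron}]
\textbf{Upper bound.} Let $\eta=m^{-(1+\beta)/2}$, and let $U$ be an $\eta$-net of the features consisting of $m^{O(1)}$ features. Every member of $\cB(1)$ is within $\eta$ of ${\rm conv}(\pm U)$ in $L^2(\rho)$. On the span of $U$, the minimax theorem gives
\[
\min_{0\preceq P\preceq I,\ {\rm tr}P\le m}\ \max_{\varphi\in U}\,\langle\varphi,(I-P)\varphi\rangle\le\Lambda(m).
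\]
Let $V$ be spanned by the eigenvectors of an optimal $P$ with eigenvalue above $1/2$. Then $\dim V\le2m$, and ${\rm dist}(\varphi,V)^2\le2\Lambda(m)$ for all $\varphi\in U$.

For $f\in{\rm conv}(\pm U)$, apply Maurey's sampling argument to the component of $f$ orthogonal to $V$. That component is within $\sqrt{2\Lambda(m)/m}\lesssim\eta$ of an average of $m$ projected elements of $\pm U$. The component in $V$ lies in the unit ball of $V$. So $\cB(1)$ is covered by $(2|U|)^m(3/\eta)^{2m}$ balls of radius $O(\eta)$, which gives $H_2(\eps)=\tilde O(\eps^{-2/(1+\beta)})$. Each $\cF_{p,\pi}(1)$ is contained in $\cB(1)$, and $H_p\le H_2$. Apply Theorem~\ref{thm:upper}.

\textbf{Lower bound.} All the classes contain $\cF_{2,\pi}(1)$, and hence the $L^2$ ball of radius $\sqrt{\lambda_m^\pi}$ in ${\rm span}(e_1^\pi,\dots,e_m^\pi)$. Let $G=\sum_{j\le m}\xi_je_j^\pi$. The function $\sum_{j\le m}(e_j^\pi)^2$ has integral $m$ and supremum $O(m)$, so $\EE\|G\|_{1,\rho}\ge2c\sqrt m$ for some $c>0$.

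The norm $\|G\|_{1,\rho}$ is a $1$-Lipschitz function of $\xi$. By Gaussian concentration and Anderson's inequality, $G$ lies in any given $L^1$ ball of radius $c\sqrt m$ centered in the span with probability at most $e^{-c^2m/2}$. On the other hand, $\PP(\|G\|_{2,\rho}\le2\sqrt m)\ge3/4$. After rescaling, and halving the radius to allow arbitrary centers,
\[
H_1\big(c\sqrt{\lambda_m^\pi}/4\big)\ge c^2m/2-1 .
\]
Theorem~\ref{thm:lower} now gives an $L^1$ error of order at least $(n\log n)^{-(1+\beta)/2}$. The $L^p$ error is no smaller.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rf}]
Rescale so that $\|\phi(\cdot,v)\|_E\le1$. Define $U:E^*\to C(\cV)$ by $(Ub)(v)=b(\phi(\cdot,v))$, and let $F$ be the image of the unit ball. By the Arzel\`a--Ascoli and Banach--Alaoglu theorems, $F$ is compact. It inherits type $p$ from $E^*$.

For every finite-dimensional subspace $V\subset E$, the Hahn--Banach theorem gives the duality of \cite{clw} in the form
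\[
\sup_{f\in\cF_{p',\pi}(1)}{\rm dist}_E(f,V)=\sup\big\{\|Ub\|_{p,\pi}:\|b\|_{E^*}\le1,\ b|_V=0\big\}.
\]
Near-optimal subspaces $V$ show that the Gelfand numbers of $U:E^*\to L^p(\pi)$ are $O(m^{-\alpha})$. By Carl's inequality, $F$ has $L^p(\pi)$ entropy $O(\eps^{-1/\alpha})$. When $V$ is spanned by $\phi(\cdot,v_1),\dots,\phi(\cdot,v_m)$, the right-hand side is $\II_p(v_1,\dots,v_m)$. Theorem~\ref{thm:I} with $q=p$ completes the proof.
\end{proof}

\end{document}
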